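# Stabilization under shared communication with message losses: exact limits without reliable acknowledgements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant is controlled over a shared channel on which scalar messages follow fixed periodic patterns and are lost independently. Ishii's critical loss probabilities for this setup require every control message to be acknowledged after one step. We allow acknowledgements to be late, lost or absent, with i.i.d. delays that are independent of the losses. For every plant and all patterns, we give a necessary and sufficient condition for stochastic stabilization by an arbitrary causal controller. The controller that we construct is nonlinear and yields a finite $l^2$-induced norm. For single-input plants with one control message per period, the limit on the control loss probability is obtained in closed form.

## 1 Introduction

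We study the remote control system of Ishii [1]. Sensors and actuators use a channel according to patterns of period $N$, with $N_1$ and $N_2$ transmissions per period. Their messages are lost with probabilities $\alpha_1$ and $\alpha_2$. Let $M$ be the product of the moduli of the unstable poles. The main result of [1], Proposition 2 there, concerns SISO plants and evenly spaced transmissions. It states that a class of observer-based controllers can stabilize the plant exactly when

$$\alpha_1<M^{-2N/N_1},\qquad \alpha_2<M^{-2N/N_2}. \tag{1}$$

The proof separates estimation from control, which is possible because the controller learns the fate of each control message one step later.

Our aim is to find the exact limits without this assumption. Theorem 1 does so for all MIMO plants, all periodic patterns and all causal controllers, under any distribution of the i.i.d. acknowledgement delay. The condition consists of an eigenvector test and a set of linear matrix inequalities (LMIs). For one input transmitted once per period, Theorem 2 reduces the LMIs to stabilizability of the sampled plant and

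$$\alpha_2\Big(M^{2N}+\sum_{j\ge1}\operatorname{Prob}\{\tau>jN\}\,h_j^2\Big)<1 .$$

Here the $h_j$ depend only on $N$ and the unstable poles. The variable $\tau$ is the time until a control message is acknowledged or can affect a received measurement. The second bound in (1) is the case $\tau\equiv1$.

The approach has two parts. First, no controller can learn anything about a loss before the delay $\tau$ has elapsed. Second, a nonlinear controller can learn it at exactly that time, even if many messages are outstanding and the state is unknown. It perturbs its commands so that different loss sequences produce different measurements. A decoding error then costs at most a constant times the disturbance that caused it.

Control without acknowledgements has been studied in more restricted settings. Imer, Yüksel and Başar [2] and Schenato et al. [3] obtain coupled Riccati equations when each sensor message carries the exact full state. Our Section 4.1 adapts their use of the conditional mean. Lossy acknowledgements are considered in [4]. Limitations for classes of linear controllers are derived in [5, 6, 7, 8], and for time-invariant output feedback they involve the nonminimum phase zeros. Epstein, Shi and Murray [9] proposed enlarging the input so that its loss can be detected from the output. Our eigenvector test is of the type found for intermittent Kalman filtering by Park and Sahai [10] and, with scheduling, by Marelli et al. [11]; we do not claim it as new. To our knowledge, the exact region for output feedback without acknowledgements, over all controllers, was not known even for SISO plants with $N=1$.

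Section 2 gives a preliminary result on estimation, and Section 3 describes the system. The main results are in Section 4. Section 5 revisits the example of [1], and Section 6 concludes.

## 2 Periodic systems with intermittent measurements

Let $A\in\mathbb R^{n\times n}$, and let $c_k\in\mathbb R^{1\times n}$ be $N$-periodic. Let $\theta_{1,k}\in\{0,1\}$ be i.i.d. with $\alpha_1=\operatorname{Prob}\{\theta_{1,k}=0\}<1$. Denote by $\Pi_{s,k}$ the orthogonal projector onto

$$\{x\in\mathbb R^n:\ \theta_{1,t}c_tA^{t-s}x=0\ \text{ for } s\le t\le k\},$$

and put $\Pi_{s,s-1}=I$. This subspace consists of the states at time $s$ that remain unseen through time $k$.

Fix a multiple $N'$ of $N$ such that nonzero eigenvalues of $A$ whose ratio is a root of unity have equal $N'$th powers. For $v\in\mathbb C^n$, let

$$\nu(v)=\#\{0\le r<N':\ c_rA^rv\ne0\}.$$

With the convention $0^0=1$, the eigenvector test is

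$$\alpha_1^{\nu(v)}|\lambda|^2<1\quad\text{whenever } A^{N'}v=\lambda v,\ v\neq0. \tag{2}$$

**Lemma 1.** If (2) holds, there are $\kappa>0$ and $\gamma\in(0,1)$ such that

$$\mathbb E\|A^{k-s}\Pi_{s,k}\|^2\le\kappa\gamma^{k-s}\qquad\text{for all }k\ge s\ge0 .$$

The proof is in the Appendix. Below, $\kappa$ without a subscript denotes a constant that may change from line to line.

## 3 Remote control system and its acknowledgements

The plant and the channels are described by

$$x_{k+1}=Ax_k+b_ku_k+B_ww_k,\qquad u_k=\theta_{2,k}\hat u_k,\qquad \hat y_k=\theta_{1,k}S_{1,k}(Cx_k+C_ww_k). \tag{3}$$

We write $b_k=BS_{2,k}$ and $c_k=S_{1,k}C$. The $N$-periodic switches $S_{1,k}$ and $S_{2,k}$ select one sensor and one actuator, respectively, and are zero in idle slots. Thus the command $\hat u_k$ and the measurement $\hat y_k$ are scalars. The two patterns are arbitrary, and their slots may be disjoint or may overlap.

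The variables $\theta_{2,k}\in\{0,1\}$ are i.i.d. with $\alpha_2=\operatorname{Prob}\{\theta_{2,k}=0\}<1$. A time-stamped acknowledgement reporting the value of $\theta_{2,k}$ reaches the controller at time $k+D_k$. The delays $D_k\in\{1,2,\dots,\infty\}$ are i.i.d., and the processes $\theta_1,\theta_2,D$ are independent. The setting of [1] is $D_k\equiv1$, and $D_k\equiv\infty$ means that there are no acknowledgements.

The *timing data* at time $k$ are $\theta_{1,0},\dots,\theta_{1,k}$ and the pairs $(l,D_l)$ with $l+D_l\le k$. A *controller* is any sequence of measurable maps that produce $\hat u_k$ from the timing data, the measurements $\hat y_0,\dots,\hat y_k$ and the acknowledgements received so far. It is not given $x_0$. It is *stochastically stabilizing* if, for $w\equiv0$,

$$\sum_k\mathbb E|x_k|^2<\infty\quad\text{for every }x_0.$$

Let $\mathcal F_k$ be generated by $(\theta_{1,t},\theta_{2,t},D_t)$, $t\le k$. A disturbance is admissible if each $w_k$ is $\mathcal F_{k-1}$-measurable and $\|w\|^2:=\sum_k\mathbb E|w_k|^2<\infty$.

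Put $g_{k,l}=c_kA^{k-1-l}b_l$ for $k>l$, and $g_{k,l}=0$ otherwise. The *detection delay* of the control message at time $l$ is

$$\tau_l=\min\Big\{D_l,\ \inf\{j\ge1:\ \theta_{1,l+j}\,g_{l+j,l}\ne0\}\Big\}. \tag{4}$$

Its distribution is $N$-periodic in $l$. The timing data at time $k$ determine whether $l+\tau_l\le k$.

If $\tau_l>j$, then $\Pi_{l+1,l+j}b_l=b_l$. Under (2), Lemma 1 therefore gives

$$\operatorname{Prob}\{\tau_l>j\}\,|A^{j-1}b_l|^2\le\kappa\gamma^j,\qquad j\ge1. \tag{5}$$

Define

$$V_{l,j}=\operatorname{Prob}\{\tau_l=j\}\,A^{j-1}b_l(A^{j-1}b_l)^T,\qquad W_{l,r}=\sum_{j\ge1:\ l+j\equiv r}V_{l,j}.$$

All congruences are modulo $N$. By (5), these series converge geometrically when (2) holds.

## 4 Limitations in loss probabilities without reliable acknowledgements

Let $\sigma=\alpha_2/(1-\alpha_2)$. The results are stated through the following LMIs in $N$-periodic unknowns $Z_r\in\mathbb R^{(n+1)\times(n+1)}$:

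$$Z_r=\begin{bmatrix}X_r&Y_r^T\\Y_r&q_r\end{bmatrix}\ge0,\qquad X_{r+1}>[A\ \ b_r]\,Z_r\,[A\ \ b_r]^T+\sigma\sum_{l=0}^{N-1}q_lW_{l,r+1},\qquad 0\le r<N. \tag{6}$$

We first show that they characterize an auxiliary problem. We then treat output feedback, and finally solve them for evenly spaced control messages.

### 4.1 Control from a known initial state

Let $w\equiv0$, and start the plant at time $s$ from a deterministic state $x_s$. Put

$$J_k=\{l\ge s:\ l+\tau_l\le k\}.$$

We call an input *informed* if each $\hat u_k$ is a function of the timing data at time $k$ and of $(\theta_{2,l})_{l\in J_k}$. This function may depend on $x_s$.

Let $\bar u_l=(1-\alpha_2)\hat u_l$. Set $u_{l|k}=u_l$ for $l\in J_k$, and $u_{l|k}=\bar u_l$ otherwise. The predicted state is

$$m_k=A^{k-s}x_s+\sum_{l=s}^{k-1}A^{k-1-l}b_l\,u_{l|k}. \tag{7}$$

**Proposition 1.** Assume (2).

(a) Suppose that, for $s=0$ and every $x_0$, some informed input gives $\sum_k\mathbb E|x_k|^2<\infty$. Then (6) is feasible.

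(b) Suppose that (6) holds, and let $F_r=Y_rX_r^{-1}$. Then the informed input $\bar u_k=F_km_k$ gives $\sum_{k\ge s}\mathbb E|x_k|^2\le\kappa|x_s|^2$ for all $s$ and $x_s$.

*Proof.* Consider any informed input. From (3) and (7),

$$m_{k+1}=Am_k+b_k\bar u_k+\sum_{l\in J_{k+1}\setminus J_k}A^{k-l}b_l(u_l-\bar u_l),$$

$$x_k=m_k+\sum_{s\le l<k,\ l\notin J_k}A^{k-1-l}b_l(u_l-\bar u_l).$$

Condition on the entire processes $\theta_1$ and $D$, which fixes all the sets $J_t$, and then on $(\theta_{2,l})_{l\in J_k}$. This fixes $m_k$ and $\hat u_s,\dots,\hat u_k$. The variables $u_l-\bar u_l$ with $s\le l\le k$ and $l\notin J_k$ are now independent, with mean zero and variance $\sigma\bar u_l^2$. Moreover, $\tau_l$ depends only on $D_l$ and $(\theta_{1,t})_{t>l}$, so it is unconditionally independent of $\bar u_l$.

Let $Z(k)$ be the second moment matrix of $(m_k,\bar u_k)$, with diagonal blocks $X(k)$ and $q(k)$. These observations give

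$$X(k+1)=[A\ \ b_k]Z(k)[A\ \ b_k]^T+\sigma\sum_{l=s}^kq(l)V_{l,k+1-l}, \tag{8}$$

$$\mathbb E|x_k|^2=\operatorname{tr}X(k)+\sigma\sum_{l=s}^{k-1}q(l)\operatorname{Prob}\{\tau_l>k-l\}\,|A^{k-1-l}b_l|^2. \tag{9}$$

(a) We may take $\hat u_k=0$ when $b_k=0$. Since

$$\mathbb E|x_{k+1}-Ax_k|^2=(1-\alpha_2)|b_k|^2\,\mathbb E\hat u_k^2,$$

the sequence $q(k)$ is summable. By (9), so is $X(k)$.

Let $Z_r$ be the sum of $Z(k)$ over all $k\equiv r$ and over $x_0$ in the standard basis. By (8), the two sides of the second relation in (6) are equal for $r<N-1$, and the left side exceeds the right by $I$ for $r=N-1$. For $0\le r<N$, add $\varepsilon\sum_{i=0}^{r-1}A^i(A^i)^T$ to $X_r$. For small $\varepsilon>0$, all these relations become strict inequalities.

(b) Scale the solution so that every strict inequality in (6) has slack at least $I$. By a Schur complement,

$$Z_r\ge\begin{bmatrix}I\\F_r\end{bmatrix}X_r\begin{bmatrix}I\\F_r\end{bmatrix}^T .$$

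We claim that, for all $K\ge s$ and all $r$,

$$\sum_{s\le k\le K,\ k\equiv r}X(k)\le|x_s|^2X_r .$$

This holds for $K=s$ because $X_r\ge I$. If it holds for $K$, the corresponding sums of $Z(k)$ are at most $|x_s|^2Z_r$. Summing (8), and using $X(s)\le|x_s|^2I$ and (6), proves it for $K+1$.

Hence the sums of $\operatorname{tr}X(k)$ and of $q(k)$ are at most $\kappa|x_s|^2$. The assertion follows from (5) and (9). ∎

### 4.2 Remote control with arbitrary switching patterns

We now return to the controllers of Section 3. They are given neither the initial state nor the losses that have not been acknowledged.

**Theorem 1.** For the system (3), the following are equivalent.

(i) There is a stochastically stabilizing controller.

(ii) There are a controller and a constant $\kappa$ such that, for all $x_0$ and all admissible $w$,

$$\sum_k\mathbb E\big(|x_k|^2+\hat u_k^2\big)\le\kappa\big(|x_0|^2+\|w\|^2\big).$$

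(iii) The test (2) holds and the LMIs (6) are feasible.

The controller in (ii) can be chosen periodic and with memory of bounded duration.

*Proof.* Clearly (ii) implies (i).

**(i) implies (iii).** Let $A^{N'}v=\lambda v$ with $v\ne0$ and $\lambda\ne0$. Consider the event that $\theta_{1,t}=0$ for every $t<iN'$ with $c_tA^tv\ne0$. Its probability is $\alpha_1^{i\nu(v)}$.

On this event, the initial states $0$, $\operatorname{Re}v$ and $\operatorname{Im}v$ produce the same data and the same inputs before time $iN'$. At that time, the last two trajectories differ from the first by $\operatorname{Re}(\lambda^iv)$ and $\operatorname{Im}(\lambda^iv)$. Stability forces $\sum_i\alpha_1^{i\nu(v)}|\lambda|^{2i}<\infty$, which proves (2).

Next fix $x_0$. We have

$$\hat y_k=\theta_{1,k}c_kA^kx_0+\sum_{l<k}\theta_{1,k}\,g_{k,l}\,\theta_{2,l}\hat u_l .$$

By (4), only indices $l\in J_k$ contribute to the sum. Every acknowledgement received by time $k$ also has its index in $J_k$. By induction on $k$, the input generated by the controller is informed. Proposition 1(a) now gives (6).

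**(iii) implies (ii).** In Steps 1 and 2, we take $w\equiv0$ and suppose that an oracle supplies $u_l$ at time $l+\tau_l$. Steps 3 and 4 remove the oracle and admit disturbances.

*Step 1: an unknown initial state.* We define a law $K_s$ that starts at time $s$. At each $t\ge s$, the oracle allows it to compute

$$\hat y_t-\theta_{1,t}\sum_{l=s}^{t-1}g_{t,l}u_l=\theta_{1,t}c_tA^{t-s}x_s .$$

Let $\hat x_k$ be the minimum-norm least-squares solution for $x_s$ of these equations with $s\le t\le k$. Then $\hat x_k=(I-\Pi_{s,k})x_s$. The law $K_s$ applies $\bar u_k=F_km_k$, with $\hat x_k$ in place of $x_s$ in (7).

Its command is linear in the measurements, its earlier commands and the values supplied by the oracle. The coefficients depend only on the timing data.

Put $\zeta_t=A^{t-s}(\Pi_{s,t-1}-\Pi_{s,t})x_s$, so that $A^{k-s}\hat x_k=\sum_{t=s}^kA^{k-t}\zeta_t$. By linearity,

$$x_k=A^{k-s}\Pi_{s,k}x_s+\sum_{t=s}^kx_k^{(t)},$$

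where $x^{(t)}$ is the trajectory of Proposition 1(b) started at time $t$ from $\zeta_t$.

The transition matrices of $x^{(t)}$ depend only on $(\theta_{2,l},\tau_l)_{l\ge t}$. They are therefore independent of $\zeta_t$, which depends only on $\theta_{1,s},\dots,\theta_{1,t}$. Proposition 1(b) and Lemma 1 yield

$$\sum_{k\ge t}\mathbb E|x_k^{(t)}|^2\le\kappa\,\mathbb E|\zeta_t|^2\le\kappa\gamma^{t-s}|x_s|^2 .$$

By Minkowski's inequality and Lemma 1, the law $K_s$ achieves

$$\sum_{k\ge s}\mathbb E|x_k|^2\le\kappa_0|x_s|^2, \tag{10}$$

with $\kappa_0$ independent of $s$.

*Step 2: at most $n$ restarts.* Call $k$ a *rank time* if $\theta_{1,k}c_kA^k$ is not in the span of the rows $\theta_{1,t}c_tA^t$, $t<k$. There are at most $n$ rank times.

The *ideal law* starts with $K_0$. At each rank time $k$, it stops the running law and sends zero. It then starts $K_{k+1}$ at time $k+1$. In particular, it never consults the oracle at a rank time.

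Let $s_0=0$, and let $s_i$ be one plus the $i$th rank time, or $\infty$ if there is none. The event $\{s_i=s\}$ and the state $x_s$ are $\mathcal F_{s-1}$-measurable, whereas the loop under $K_s$ involves only channel variables with index at least $s$. Up to and including the next rank time, the state coincides with that under $K_s$ run forever. Thus (10) gives

$$e_i:=\mathbb E\sum_{s_i\le k<s_{i+1}}|x_k|^2\le\kappa_0\,\mathbb E\big[|x_{s_i}|^2\mathbf 1_{\{s_i<\infty\}}\big].$$

Since $x_{s_{i+1}}=Ax_{s_{i+1}-1}$ when $s_{i+1}<\infty$, we get $e_{i+1}\le\kappa_0\|A\|^2e_i$. Only $e_0,\dots,e_n$ can be nonzero.

The ideal law therefore gives $x_k=\Lambda_kx_0$, where the random matrices $\Lambda_k$ satisfy $\sum_k\mathbb E\|\Lambda_k\|^2<\infty$. Fix a positive multiple $H$ of $N$ with

$$\mathbb E\|\Lambda_H\|^2\le1/16. \tag{11}$$

*Step 3: replacing the oracle.* The actual controller works in cycles of length $H$ and discards all information from earlier cycles. We describe the first cycle. Put $\omega=(\sum_{k<H}|w_k|^2)^{1/2}$.

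Suppose that $\theta_{1,k}=1$ and that $k<H$ is not a rank time. Then $c_kA^k=\sum_{t\in R}\beta_tc_tA^t$ for unique coefficients $\beta_t$, where $R$ is the set of earlier rank times. As in the parity relations of fault detection [12], the initial state cancels from

$$z_k:=\hat y_k-\sum_{t\in R}\beta_t\hat y_t .$$

More precisely,

$$\Big|z_k-\sum_{j<k}a_j\theta_{2,j}\hat u_j\Big|\le\kappa_1\omega,\qquad a_j=g_{k,j}-\sum_{t\in R}\beta_tg_{t,j}. \tag{12}$$

A cycle has finitely many arrival patterns. Hence $\kappa_1$ can be chosen uniformly, and the vectors $a=(a_0,\dots,a_{H-1})$ range over a finite set $\mathcal A$ that is known in advance. If $K_s$ is running at time $k$, all elements of $R$ precede $s$, so

$$a_l=g_{k,l}\quad\text{for }l\ge s. \tag{13}$$

Let $\eta\in(0,1]$, to be fixed in Step 4. Let $a_{\min}$ be the smallest modulus of a nonzero entry of a vector in $\mathcal A$, or $1$ if there is none. Choose $\delta>0$ with $3^H|\mathcal A|\,\delta<\eta a_{\min}$.

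At time $l$, let $u_l^\circ$ be the command computed by the ideal law from the actual measurements, the actual earlier commands and the substitutes for the oracle defined below. Put

$$\varrho_l=\max\{|u_l^\circ|,|\hat u_0|,\dots,|\hat u_{l-1}|\}.$$

The controller sends the smallest number $\hat u_l$ that satisfies $|\hat u_l-u_l^\circ|\le\eta\varrho_l$ and

$$\Big|a_l\hat u_l+\sum_{j<l}\epsilon_ja_j\hat u_j\Big|\ge\delta\varrho_l\quad\text{for all }a\in\mathcal A\text{ with }a_l\neq0\text{ and all }\epsilon_j\in\{-1,0,1\}. \tag{14}$$

Such a number exists. If $\varrho_l=0$, it is zero. Otherwise (14) excludes finitely many open intervals whose total length is less than $2\eta\varrho_l$. Note that $|\hat u_j|\le2\varrho_l$ for all $j\le l$.

Now suppose that the running law $K_s$ needs $u_l$ at time $k=l+\tau_l$, where $l\ge s$. If the acknowledgement has arrived, the exact value is used. Otherwise $\theta_{1,k}=1$ and $g_{k,l}\ne0$. Also $k$ is not a rank time, so $a_l\ne0$ by (13). The controller chooses $\hat\theta\in\{0,1\}^k$ to minimize

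$$\Big|z_k-\sum_{j<k}a_j\hat\theta_j\hat u_j\Big|,$$

with ties broken lexicographically. From then on it uses $\hat\theta_l\hat u_l$ in place of $u_l$.

We bound the error $f_l=(\hat\theta_l-\theta_{2,l})\hat u_l$. By (12) and minimality,

$$\Big|\sum_{j<k}a_j(\hat\theta_j-\theta_{2,j})\hat u_j\Big|\le2\kappa_1\omega .$$

If $f_l\ne0$, let $l^*\ge l$ be the largest index with $a_{l^*}(\hat\theta_{l^*}-\theta_{2,l^*})\ne0$. By (14), the left side is at least $\delta\varrho_{l^*}$. Since $|\hat u_l|\le2\varrho_{l^*}$, we obtain in all cases

$$|f_l|\le4\kappa_1\omega/\delta. \tag{15}$$

*Step 4: contraction over a cycle.* Fix a realization of the channel. The actual loop is the linear ideal loop driven by three additive inputs: $w_k$, $\hat u_k-u_k^\circ$ and $f_l$. Here $f_l=0$ if $u_l$ is not decoded. Put

$$\Delta=\omega+\max_k|\hat u_k-u_k^\circ|+\max_l|f_l|.$$

Only finitely many such linear systems occur on a cycle, and they do not depend on $\eta$ or $\delta$. Hence there is $\kappa_2\ge1$, independent of $\eta$ and $\delta$, such that

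$$|x_H-\Lambda_Hx_0|\le\kappa_2\Delta,\qquad \max_{k<H}\big(|x_k|+|\hat u_k|+|u_k^\circ|\big)\le\kappa_2(|x_0|+\Delta). \tag{16}$$

By (15) and (16),

$$\Delta\le(1+4\kappa_1/\delta)\,\omega+\eta\kappa_2(|x_0|+\Delta).$$

Choose $\eta=1/(8\kappa_2^2)$. Then $\Delta\le|x_0|/(4\kappa_2)+\kappa\omega$, and so

$$|x_H|\le\big(\|\Lambda_H\|+\tfrac14\big)|x_0|+\kappa\omega .$$

The same bound holds in cycle $i$, with disturbance size $\omega_i$ and a copy of $\Lambda_H$ that is independent of $x_{iH}$. By (11),

$$\big(\mathbb E|x_{(i+1)H}|^2\big)^{1/2}\le\tfrac12\big(\mathbb E|x_{iH}|^2\big)^{1/2}+\kappa\big(\mathbb E\omega_i^2\big)^{1/2}.$$

Thus $\sum_i\mathbb E|x_{iH}|^2\le\kappa(|x_0|^2+\|w\|^2)$. The second inequality in (16) extends this bound to all states and commands, which proves (ii). ∎

Statement (ii) shows that the result does not rely on noiseless measurements. The $l^2$-induced norm from $w$ to any linear controlled output is finite, although it may be very large.

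The sensors enter (6) only through the distributions of the $\tau_l$. These depend on which coefficients $g_{k,l}$ vanish, but not on the values of the others. In particular, nonminimum phase zeros impose no limitation of their own.

### 4.3 Closed-form bounds under evenly spaced transmission

Suppose now that there is one input, transmitted at the multiples of an integer $d=N/N_2$, and that $A$ has an eigenvalue outside the unit circle. With the eigenvalues $\lambda_i$ of $A$ repeated according to multiplicity, define

$$h(z)=\prod_{|\lambda_i|>1}\frac{\lambda_i^d-z}{1-\lambda_i^dz}=\sum_{j\ge0}h_jz^j .$$

The coefficients are real, and $h_0^2=M^{2d}$.

**Theorem 2.** In this setting, assume that $\lceil\tau_l/d\rceil$ has the same distribution for all control slots $l$. This holds if the sensor pattern has period $d$, and also if $D_k\le d$ almost surely. Then a stochastically stabilizing controller exists if and only if (2) holds, $(A^d,A^{d-1}B)$ is stabilizable, and

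$$\alpha_2\,\Gamma<1,\qquad \Gamma:=\sum_{j\ge0}\operatorname{Prob}\{\tau_0>jd\}\,h_j^2 . \tag{17}$$

*Proof.* By Theorem 1, it suffices to solve (6) under (2). Put $\bar A=A^d$, $\bar b=A^{d-1}B$ and

$$T_j=\operatorname{Prob}\{\lceil\tau_0/d\rceil=j\}\,\bar A^{j-1}\bar b(\bar A^{j-1}\bar b)^T,\qquad W=\sum_{j\ge1}T_j .$$

Chaining the inequalities (6) between consecutive control slots gives, for each control slot $r$,

$$X_{r+d}>[\bar A\ \ \bar b]Z_r[\bar A\ \ \bar b]^T+\sigma\sum_lq_l\sum_{j:\ l+jd\equiv r+d}T_j ,$$

where $l$ runs over the control slots of one period. Conversely, a solution of these inequalities extends to (6). In each idle slot, take $Y_r=0$ and $q_r=0$, and define $X_r$ by the right side of (6) plus a small multiple of $I$.

Summing over the control slots $r$ shows that some $Z\ge0$, with blocks $X,Y,q$, satisfies

$$X>[\bar A\ \ \bar b]Z[\bar A\ \ \bar b]^T+\sigma qW. \tag{18}$$

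Conversely, a solution of (18) can be used in every control slot. Hence (6) is equivalent to (18).

For a gain $F$ such that $A_F=\bar A+\bar bF$ is stable, let $Q_F=\sum_{i\ge0}(FA_F^i)^TFA_F^i$. We claim that (18) is feasible exactly when

$$\sigma\operatorname{tr}(Q_FW)<1\quad\text{for some stabilizing }F. \tag{19}$$

Given (18), scale the slack to at least $I$, and put $F=YX^{-1}$ and $q'=FXF^T$. Then $X\ge A_FXA_F^T+\sigma q'W+I$. So $A_F$ is stable and

$$q'\ge\operatorname{tr}Q_F+\sigma q'\operatorname{tr}(Q_FW).$$

Since $\bar A$ is unstable, $F\neq0$ and $\operatorname{tr}Q_F>0$. This proves (19).

Given (19), set $q=\operatorname{tr}Q_F/(1-\sigma\operatorname{tr}(Q_FW))$ and solve $X=A_FXA_F^T+\sigma qW+I$. Then $FXF^T=q$, and $Y=FX$ gives (18).

Stabilizability of $(\bar A,\bar b)$ is thus necessary, and we assume it from now on. Let $P_\varepsilon$ be the optimal cost matrix for this pair with stage cost $\varepsilon|x|^2+u^2$. As $\varepsilon\downarrow0$, it decreases to a matrix $P$. The value $x^TPx$ is the infimal input energy from $x$ among inputs that give a square summable state. Every stabilizing $F$ has $Q_F\ge P$, and the optimal gain for $P_\varepsilon$ is stabilizing with $Q_F\le P_\varepsilon$. Hence (19) is equivalent to $\sigma\operatorname{tr}(PW)<1$.

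We evaluate $P$ by the interpolation argument used for plant delays in [13]. We claim that

$$(\bar A^{j-1}\bar b)^TP\,\bar A^{j-1}\bar b=\sum_{i=0}^{j-1}h_i^2-1. \tag{20}$$

The state $\bar A^{j-1}\bar b$ is reached from zero at time $j$ by the inputs $1,0,\dots,0$. So the left side is the infimum of $\|U\|_2^2-1$ over those $U(z)=1+O(z^j)$ in the Hardy space $H^2$ for which $(I-z\bar A)^{-1}\bar b\,U(z)$ also lies in $H^2$.

By stabilizability, such a $U$ vanishes at the points $\lambda_i^{-d}$ with $|\lambda_i|>1$, counting multiplicity. Since $1/h$ is a finite Blaschke product with these zeros, $U=G/h$ with $G\in H^2$ and $\|G\|_2=\|U\|_2$. Also $G=h+O(z^j)$. This proves that the left side of (20) is at least the right side.

For the reverse inequality, let $p(z)=\prod_{|\lambda_i|=1}(1-\lambda_i^dz)$. Every real polynomial $G=h+O(z^j)$ that is divisible by $p$ gives an allowed $U$. The polynomial $p$ is outer, so its polynomial multiples approximate $\sum_{i<j}h_iz^i$ in $H^2$. Since $p(0)=1$, the first $j$ coefficients can be corrected by a further multiple of $p$ whose norm tends to zero. This proves (20).

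Finally, $A^jB$ does not tend to zero, so (5) shows that $\tau_0<\infty$ almost surely. Averaging (20) gives $\operatorname{tr}(PW)=\Gamma-1$. The inequality $\sigma(\Gamma-1)<1$ is the same as (17). ∎

For SISO plants, the whole region can be written out. Let $\rho$ be the spectral radius of $A$.

**Corollary 1.** Let the plant be SISO, controllable and observable, with $\rho>1$. Assume that no ratio of distinct nonzero poles is a root of unity, and that $CA^jB\ne0$ for all $j\ge0$. Let both patterns be evenly spaced, with $N_2$ dividing $N_1$. Suppose that $D_k=\infty$ with probability $\alpha_3$ and $D_k=1$ otherwise. Put $\xi=\alpha_1^{N_1/N_2}$. Then a stochastically stabilizing controller exists if and only if

$$\alpha_1<\rho^{-2N/N_1}\quad\text{and}\quad\alpha_2\left[(1-\alpha_3)M^{2N/N_2}+\frac{\alpha_3}{2\pi}\int_0^{2\pi}\big|h(\sqrt\xi\,e^{\mathrm it})\big|^2dt\right]<1 .$$

*Proof.* By the assumption on the poles, we may take $N'=N$, and the sampled pair is stabilizable. Each eigenvector of $A^N$ with nonzero eigenvalue is an eigenvector of $A$, so $\nu(v)=N_1$ by observability. Thus (2) is the first inequality. For $j\ge1$, we have $\operatorname{Prob}\{\tau_0>jd\}=\alpha_3\xi^j$. Parseval's identity turns (17) into the second inequality. ∎

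For $\alpha_3=0$, the actuator bound is that of (1). The sensor bound can be larger than in (1), because we do not restrict the observer gains, as is expected from [10, 11].

For every $\alpha_3>0$, the two loss probabilities are coupled. Since $h$ has a pole of modulus $\rho^{-d}$, the admissible $\alpha_2$ tends to zero as $\alpha_1$ approaches its limit. On the other hand, Theorem 2 shows that delaying all acknowledgements by up to $d$ steps costs nothing.

For a first-order plant with pole $\lambda$, $N=1$ and $\alpha_3=1$, the second inequality becomes

$$\lambda^2(\alpha_1+\alpha_2-2\alpha_1\alpha_2)<1-\alpha_1\alpha_2 .$$

This agrees with the known scalar condition [2, 3].

## 5 Numerical example

We take the plant of [1],

$$A=\begin{bmatrix}2&0\\0.7&1.1\end{bmatrix},\qquad B=\begin{bmatrix}1\\2\end{bmatrix},\qquad C=\begin{bmatrix}1&-2\end{bmatrix},$$

with $N=N_1=N_2=1$. Here $CA^jB=-\frac59\,2^j-\frac{22}9\,1.1^j$ never vanishes, so Corollary 1 applies. We have $h_0=2.2$ and $h_j=2^{j+1}-\frac{14}{55}1.1^j$ for $j\ge1$. Without acknowledgements, the exact region is $\alpha_1<1/4$ together with

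$$\alpha_2\left(4.84+\frac{16\alpha_1}{1-4\alpha_1}-\frac{2.24\,\alpha_1}{1-2.2\,\alpha_1}+\frac{0.0784\,\alpha_1}{1-1.21\,\alpha_1}\right)<1 .$$

The table lists the critical values of $\alpha_2$.

| $\alpha_1$ | 0 | 0.05 | 0.10 | 0.20 | 0.24 |
|---|---|---|---|---|---|
| Controllers of [1], $\alpha_3=0$ | 0.207 | 0.207 | 0.207 | 0.207 | none |
| All controllers, $\alpha_3=0$ | 0.207 | 0.207 | 0.207 | 0.207 | 0.207 |
| All controllers, $\alpha_3=0.1$ | 0.207 | 0.203 | 0.197 | 0.157 | 0.070 |
| All controllers, $\alpha_3=1$ | 0.207 | 0.175 | 0.138 | 0.050 | 0.010 |

It is instructive to compare this with linear time-invariant control when $\alpha_1=0$ and there are no acknowledgements. By the mean-square small-gain criterion [5], such a controller must stabilize the mean loop and satisfy $\alpha_2\|S\|_2^2<1$, where $S$ is the sensitivity function of that loop.

The plant has a zero at $11/6$. In the delay variable, $S=G/h$, where $G\in H^2$ agrees with $h$ at $0$ and at $6/11$. Therefore

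$$\|S\|_2^2\ge h(0)^2+\tfrac{85}{36}\big(h(6/11)-h(0)\big)^2>1408 .$$

Linear time-invariant controllers thus require $\alpha_2<0.00072$. The controller of Theorem 1 can be designed for any $\alpha_2<1/4.84\approx0.207$.

## 6 Conclusion

For periodic scalar transmissions with independent losses, we have determined exactly when a linear plant can be stabilized if acknowledgements have i.i.d., possibly infinite, delays. Acknowledgements affect the answer only through the detection delay (4). The actuator bound of [1] is the first term of the series (17), and the remaining terms measure the cost of late information.

Our controller establishes achievability and is not meant to be efficient, since its decoding step is exponential in the cycle length. Simpler controllers and the smallest attainable induced norm remain to be found.

## Appendix

We prove Lemma 1. We use Szemerédi's theorem [14]: for fixed $n$, the largest subset of $\{1,\dots,m\}$ with no $n$-term arithmetic progression has $o(m)$ elements.

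Let $s'\ge s$ be the next multiple of $N'$. For $k\ge s'$, the matrix $A^{s'-s}$ maps the range of $\Pi_{s,k}$ into that of $\Pi_{s',k}$. By periodicity, it is therefore enough to treat $s=0$.

Put $\Psi=A^{N'}$. Split $\mathbb R^n=\mathcal V_0\oplus\mathcal V_1$ into invariant subspaces on which $A$ is nilpotent and invertible, respectively. By the choice of $N'$, distinct nonzero eigenvalues of $\Psi$ have distinct $\ell$th powers for every $\ell\ge1$. Hermite interpolation of the local inverses of $z\mapsto z^\ell$ then shows that, on $\mathcal V_1$, the matrix $\Psi$ is a polynomial in $\Psi^\ell$.

For $0\le r<N'$, let

$$\mathcal K_r=\{x\in\mathcal V_1:\ c_rA^r\Psi^ix=0\text{ for all }i\ge0\}.$$

For a set $\mathcal S$ of such slots, let $\mathcal K_{\mathcal S}=\bigcap_{r\in\mathcal S}\mathcal K_r$, with $\mathcal K_\emptyset=\mathcal V_1$. These subspaces are $\Psi$-invariant.

If $\mathcal K_{\mathcal S}\ne0$, let $\rho_{\mathcal S}$ be the spectral radius of $\Psi$ on it. A corresponding complex eigenvector has $\nu(v)\le N'-|\mathcal S|$. Hence (2) gives $\alpha_1^{N'-|\mathcal S|}\rho_{\mathcal S}^2<1$. Choose $\varepsilon>0$ so that

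$$(\alpha_1+\varepsilon)^{N'-|\mathcal S|}\rho_{\mathcal S}^2<1\quad\text{for all such }\mathcal S. \tag{21}$$

Let $mN'\le k<(m+1)N'$ with $m>n$. Call the slot $r$ *rich* if the set

$$\{i:\ n\le i<m,\ \theta_{1,iN'+r}=1\}$$

contains an $n$-term arithmetic progression. By Szemerédi's theorem, there are $e^{o(m)}$ sets without such a progression, and each occurs with probability at most $\alpha_1^{m-o(m)}$. For large $m$, a given slot therefore fails to be rich with probability at most $(\alpha_1+\varepsilon)^m$. Different slots are independent.

Take $x$ in the range of $\Pi_{0,k}$, and let $x'$ be its component in $\mathcal V_1$. If $r$ is rich, then for some $i\ge n$ and $\ell\ge1$,

$$c_rA^r\Psi^{j\ell}\Psi^ix'=0,\qquad 0\le j<n .$$

By the Cayley–Hamilton theorem, this holds for all $j\ge0$. Since $\Psi$ is a polynomial in $\Psi^\ell$ on $\mathcal V_1$, we get $\Psi^ix'\in\mathcal K_r$. Invertibility of $\Psi$ on $\mathcal V_1$ then gives $x'\in\mathcal K_r$.

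Thus $x'\in\mathcal K_{\mathcal S}$, where $\mathcal S$ is the set of rich slots. Also $A^kx=A^kx'$. This vector is zero if $\mathcal K_{\mathcal S}=0$, and otherwise has norm at most $\kappa m^n\rho_{\mathcal S}^m|x|$. For large $m$, it follows that

$$\mathbb E\|A^k\Pi_{0,k}\|^2\le\kappa m^{2n}\sum_{\mathcal S:\ \mathcal K_{\mathcal S}\ne0}\Big[(\alpha_1+\varepsilon)^{N'-|\mathcal S|}\rho_{\mathcal S}^2\Big]^m .$$

By (21), the right side decays exponentially in $k$. ∎
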